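\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\pa}{\mathbb{P}_{a}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bq}{{\bm{q}}}
\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\bxi}{\bm{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A short proof of the limit theorem for quantile treatment effects under rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
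Rerandomization improves an experiment by rejecting assignments that balance the covariates poorly. Han and Wang (2026) showed that, under this design, the estimator of a finite-population quantile treatment effect is asymptotically distributed as a Gaussian variable plus an independent truncated Gaussian variable, even if the number of covariates diverges and the acceptance probability vanishes. We give a short, self-contained proof of their theorem under weaker assumptions. The key observation is that an empirical distribution function takes values in a lattice, so its Gaussian approximation error is at least of order $n^{-1/2}$. The hypotheses of the theorem therefore force the acceptance probability to be much larger than $n^{-1/2}$. This is exactly what is needed for Ghosh's classical linearization of a sample quantile to survive rerandomization. The only tail bound we use is Chebyshev's inequality.
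\end{abstract}

\noindent{\it Keywords:} Bahadur representation, causal inference, covariate balance, finite population, Mahalanobis distance.

\section{Introduction}

A completely randomized experiment balances covariates on average, but the assignment actually drawn may be badly unbalanced. \citet{MR12} formalized \textit{rerandomization} with the Mahalanobis distance (ReM), in which such assignments are discarded. For the difference in means, \citet{LDR18} derived the asymptotic distribution under ReM, and \citet{WL22} extended it to vanishing acceptance probabilities and growing numbers of covariates.

A \textit{quantile treatment effect} (QTE) compares the two potential outcome distributions at a chosen quantile \citep{Dok74}. Its finite-population theory under ReM is due to \citet{HW26}. Their main result, Theorem~5, shows that the difference of sample quantiles has an asymptotic distribution of the same form as the difference in means. Their proof, the only one we know of, has three stages. It first approximates the distribution of each sample quantile with an explicit error rate, using an exponential inequality of \citet{Blo16}. It then does the same for the joint distribution function of the two quantiles. Finally, it approximates a half-plane by polynomially many strips and sums the errors, which requires an additional rate assumption.

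The classical way to study a sample quantile is to linearize it \citep{Bah66}, and \citet{Gho71} showed that second moments suffice for this. Related results are available for survey sampling \citep{FF91,DC24} and for network experiments with independent assignments \citep{WWZ26}. If the acceptance probability is bounded away from zero, a negligible remainder stays negligible after rerandomization; see \citet{BWFL24} for smooth M-estimators in a superpopulation. The obstacle in the theorem of Han and Wang is that the acceptance probability $p_n$ may vanish. Ghosh's argument has exceptional events of probability $O(n^{-1/2})$, and conditioning can inflate their probabilities by a factor of about $1/p_n$.

This paper shows that the hypotheses already remove the obstacle. The theorem assumes that $p_n$ dominates the error $\Delta_n$ of a Gaussian approximation to a certain random vector. One coordinate of that vector is a centered and rescaled count, which has an atom of mass at least $1/(4\sqrt n)$. Hence
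\[
p_n\gg\Delta_n\ge \frac{1}{4\sqrt n},
\]
and Ghosh's exceptional events remain negligible under ReM. The QTE estimator can then be replaced by a single linear statistic, whose distribution is read off from the definition of $\Delta_n$. No exponential inequality, bivariate limit theorem or strip decomposition is needed, and four of the eight original assumptions can be dropped. The linearization argument is Ghosh's, and the treatment of the linear statistic follows \citet{LDR18} and \citet{WL22}; we prove both in full. Our contribution is to connect them through the lower bound on $\Delta_n$.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:bounds} gives two finite-sample bounds for ReM. Section~\ref{sec:QTE} states the linearization and the main theorem, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{sec:proof}.

\section{Problem set up}\label{sec:setup}

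\subsection{Finite population and the QTE estimator}

Each unit $i=1,\ldots,n$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and fixed covariates $\bm X_i\in\R^{K_n}$. The assignment $\bm Z\in\{0,1\}^n$ places $n_z=nr_z\ge1$ units in group $z\in\{0,1\}$. The population and sample distribution functions are
\[
F_z(y)=\frac1n\sum_{i=1}^n\mathbf 1\{Y_i(z)\le y\},\qquad
\hat F_z(y)=\frac1{n_z}\sum_{i:Z_i=z}\mathbf 1\{Y_i(z)\le y\}.
\]
Fix $\alpha\in(0,1)$, and let $q_z=\inf\{y:F_z(y)\ge\alpha\}$ and $\hat q_z=\inf\{y:\hat F_z(y)\ge\alpha\}$. The QTE and its estimator are
\[
\tau_\alpha=q_1-q_0,\qquad \hat\tau_\alpha=\hat q_1-\hat q_0 .
\]
Limits are taken along a sequence of finite populations with $n\to\infty$.

\subsection{Complete randomization and rerandomization}

In a completely randomized experiment (CRE), the treated group is a uniformly random subset of size $n_1$. For functions of $\bm Z$, the symbols $\pr$, $\E$, $\var$ and $\cov$ always refer to the CRE. If a fixed set of units makes up a fraction $\pi$ of the population and a fraction $\hat\pi$ of group $z$, then $n_z\hat\pi$ is hypergeometric, so
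\begin{equation}\label{eq:hyper}
\E\hat\pi=\pi,\qquad
\var(\hat\pi)=\frac{n-n_z}{n-1}\cdot\frac{\pi(1-\pi)}{n_z}\le\frac{\pi(1-\pi)}{n_z}.
\end{equation}

Let $\hat{\bm\tau}_\bx$ be the treated mean of the covariates minus their control mean. Define the mean-zero vectors $\bxi_\bq$ and $\bxi$, and the covariance matrix $\bV$, by
\[
\bxi_\bq=\begin{pmatrix}\hat F_1(q_1)-F_1(q_1)\\ \hat F_0(q_0)-F_0(q_0)\end{pmatrix},\qquad
\bxi=\begin{pmatrix}\bxi_\bq\\ \hat{\bm\tau}_\bx\end{pmatrix},\qquad
\bV=\cov(\bxi)=\begin{pmatrix}\bV_{\bq\bq}&\bV_{\bq\bx}\\ \bV_{\bx\bq}&\bV_{\bx\bx}\end{pmatrix}.
\]
ReM accepts an assignment when $M=\hat{\bm\tau}_\bx^\top\bV_{\bx\bx}^{-1}\hat{\bm\tau}_\bx$ is at most a threshold $a_n$. We write
\[
\pa(\cdot)=\pr(\cdot\mid M\le a_n),\qquad p_n=\pr(\chi^2_{K_n}\le a_n).
\]
For $\bm D\sim\cN(\bm 0,\bm I_{K_n})$, let $L_{K_n,a_n}$ have the law of $D_1$ given $\|\bm D\|^2\le a_n$, and let $\varepsilon\sim\cN(0,1)$ be independent of $L_{K_n,a_n}$.

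\section{Non-asymptotic bounds under ReM}\label{sec:bounds}

Let $\bxi^*\sim\cN(\bm0,\bV)$. The Gaussian approximation error under the CRE is
\[
\Delta_n=\sup_{\mathcal Q}\big|\pr(\bxi\in\mathcal Q)-\pr(\bxi^*\in\mathcal Q)\big|,
\]
where $\mathcal Q$ ranges over the measurable convex subsets of $\R^{K_n+2}$, and $\Delta_n=1$ by convention if $\bV$ is singular. Invertible linear maps preserve convexity, so this is the quantity $\Delta_n$ of \citet{HW26}.

It is classical that lattice variables limit the accuracy of Gaussian approximation \citep{Ess45}. Our first lemma uses this fact to control the cost of conditioning on acceptance.

\begin{lemma}\label{lem:atom}
For $z\in\{0,1\}$, we have $\Delta_n\ge 1/(4\sqrt{n_z})$. Consequently, if $\Delta_n\le p_n/2$, every event $E$ satisfies
\[
\pa(E)\le 8\sqrt{n_z}\,\pr(E)\cdot\Delta_n/p_n .
\]
\end{lemma}

The second lemma describes linear statistics under ReM. It is the argument of \citet{LDR18} and \citet{WL22}, applied to a linear combination of the two coordinates of $\bxi_\bq$.

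\begin{lemma}\label{lem:linear}
Suppose $\Delta_n\le p_n/2$. For a nonzero $\bm b\in\R^2$, let $U=\bm b^\top\bxi_\bq$, $v=\var(U)$, and
\[
R=\big(\bm b^\top\bV_{\bq\bx}\bV_{\bx\bx}^{-1}\bV_{\bx\bq}\bm b/v\big)^{1/2},\qquad
\theta=\sqrt v\,\big(\sqrt{1-R^2}\,\varepsilon+R\,L_{K_n,a_n}\big).
\]
Then, for every interval $I\subseteq\R$,
\begin{equation}\label{eq:linear}
|\pa(U\in I)-\pr(\theta\in I)|\le 2\Delta_n/p_n .
\end{equation}
Moreover, $\E\theta^2\le v$, and for every $B>0$,
\begin{equation}\label{eq:tight}
\pa(|U|>B)\le v/B^2+2\Delta_n/p_n .
\end{equation}
\end{lemma}

\section{Asymptotic convergence of the QTE estimator}\label{sec:QTE}

We first linearize each sample quantile. This requires one condition on the design and one on the outcomes.

\begin{assumption}\label{as:delta}
$\Delta_n/p_n\to0$.
\end{assumption}

This is Assumption~2 of \citet{HW26}. It makes both lemmas applicable for large $n$. In particular, events of probability $O(n_z^{-1/2})$ under the CRE have vanishing probability under ReM.

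\begin{assumption}\label{as:smooth}
There are a constant $\gamma\in(0,1/2)$ and positive numbers $f_z=f_{z,n}$, bounded away from zero and infinity, such that for $z\in\{0,1\}$,
\[
\sup_{|t|\le 2n^\gamma}\Big|\sqrt n\,\{F_z(q_z+t/\sqrt n)-\alpha\}-tf_z\Big|\to0 .
\]
\end{assumption}

This follows from Assumptions~3 and~4 of \citet{HW26}, with $f_z$ equal to their $f_{z,n}(q_{z,\alpha})$. Their Assumption~3 gives the same approximation with $F_z(q_z)$ in place of $\alpha$ and with a polynomial rate. Their Assumption~4 gives $F_z(q_z)-\alpha=O(1/n)$.

Define the scaled quantile error, its linear approximation, and a remainder process by
\begin{gather*}
T_z=\sqrt n\,(\hat q_z-q_z),\qquad
U_z=\frac{\sqrt n}{f_z}\{F_z(q_z)-\hat F_z(q_z)\},\\
W_z(t)=\frac{\sqrt n}{f_z}\{\hat F_z(q_z+t/\sqrt n)-\alpha\}-t+U_z .
\end{gather*}
Since $\hat q_z\le y$ if and only if $\hat F_z(y)\ge\alpha$, we have the exact relation
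\begin{equation}\label{eq:switch}
T_z\le t\quad\Longleftrightarrow\quad U_z\le t+W_z(t).
\end{equation}
The next lemma shows that the remainder is small at each deterministic point. We state it on the scale $\sigma_z=r_z^{-1/2}$, which is a constant when the treatment proportions are fixed.

\begin{lemma}\label{lem:remainder}
Under Assumptions~\ref{as:delta} and~\ref{as:smooth}, let $t=t_n$ be a deterministic sequence with $|t|\le2n^\gamma$ and $t=O(\sigma_z)$. Then $\pa(|W_z(t)|\ge\eta\sigma_z)\to0$ for every $\eta>0$.
\end{lemma}

Applying Lemma~\ref{lem:remainder} at finitely many points, as in \citet{Gho71}, gives a Bahadur representation under ReM.

\begin{theorem}\label{thm:bahadur}
Under Assumptions~\ref{as:delta} and~\ref{as:smooth}, if $\liminf_n r_z>0$, then $T_z-U_z\to0$ in $\pa$-probability.
\end{theorem}

We now turn to the difference of the two quantiles. With $\bm d=(1/f_1,-1/f_0)^\top$, the variance and squared multiple correlation used by \citet{HW26} are
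\[
\tilde V_{\bq\bq}=\bm d^\top\bV_{\bq\bq}\bm d,\qquad
\tilde R_\bq^2=\bm d^\top\bV_{\bq\bx}\bV_{\bx\bx}^{-1}\bV_{\bx\bq}\bm d\,/\,\tilde V_{\bq\bq}.
\]

\begin{assumption}\label{as:nondeg}
$\liminf_n n\tilde V_{\bq\bq}>0$ and $\limsup_n\tilde R_\bq^2<1$.
\end{assumption}

This is Assumption~8 of \citet{HW26}. It keeps the density of the approximating distribution bounded. The following theorem contains their Theorem~5.

\begin{theorem}\label{thm:QTE}
Let $G_n$ be the distribution function of
\[
\sqrt n\,\tilde V_{\bq\bq}^{1/2}\Big(\sqrt{1-\tilde R_\bq^2}\;\varepsilon+\tilde R_\bq L_{K_n,a_n}\Big).
\]
Under Assumptions~\ref{as:delta}--\ref{as:nondeg},
\[
\sup_{|t|\le n^\gamma}\Big|\pr\big(\sqrt n\,(\hat\tau_\alpha-\tau_\alpha)\le t\mid M\le a_n\big)-G_n(t)\Big|\to0 .
\]
If $\liminf_n r_1r_0>0$, the supremum may be taken over all $t\in\R$.
\end{theorem}

\begin{remark}
Assumptions~1, 5, 6 and~7 of \citet{HW26} are not used. Their Assumption~1 is a third-moment condition that ensures $\Delta_n\to0$. It is helpful for verifying $\Delta_n/p_n\to0$, but the latter is a separate hypothesis of their theorem. Their Assumption~5, a polynomial bound on $-\log p_n$, is automatic: Lemma~\ref{lem:atom} and Assumption~\ref{as:delta} give $\sqrt n\,p_n\to\infty$. Their Assumption~6 imposes nondegeneracy on each group separately, and their Assumption~7 requires $\Delta_n/p_n$ to decay polynomially.
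\end{remark}

\begin{remark}
The proof in \citet{HW26} treats $r_1$ and $r_0$ as bounded away from zero. In that setting, Theorem~\ref{thm:QTE} is immediate from Theorem~\ref{thm:bahadur} and Lemma~\ref{lem:linear}. Since this restriction is not among their numbered assumptions, Part~2 of our proof also covers a vanishing proportion.
\end{remark}

\section{Summary and Discussion}\label{sec:discussion}

The limit theorem for the QTE estimator under ReM rests on a match between two quantities of order $n^{-1/2}$. One is the variance of the remainder $W_z(t)$, and the other is the largest atom of $\hat F_z(q_z)$. A design whose acceptance probability dominates the Gaussian approximation error dominates the atom, and so it cannot concentrate on assignments with a large remainder.

Like Theorem~5 of \citet{HW26}, our result asserts convergence without a rate. We have not reproved the explicit rates in their intermediate Theorems~3 and~4, which the present argument does not need. Their confidence intervals also require a separate analysis of density and covariance estimators, which we do not revisit.

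\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{sec:proof}

In the asymptotic arguments, $n$ is sufficiently large, and $C$ denotes a constant that may change from line to line but does not depend on $n$, $t$, $\eta$ or $B$.

\subsection{Proof of Lemma~\ref{lem:atom}}

\begin{proof}
By \eqref{eq:hyper}, the integer-valued variable $N=n_z\hat F_z(q_z)$ has variance at most $n_z/4$. Chebyshev's inequality gives $\pr(|N-\E N|<\sqrt{n_z})\ge3/4$. At most $2\sqrt{n_z}+1\le3\sqrt{n_z}$ integers lie in this range, so $\pr(N=k)\ge1/(4\sqrt{n_z})$ for some $k$. The event $\{N=k\}$ says that $\bxi$ lies in a certain hyperplane. A hyperplane is convex, and it has probability zero for $\bxi^*$ when $\bV$ is nonsingular. Hence $\Delta_n\ge1/(4\sqrt{n_z})$. For singular $\bV$, this holds by convention.

If $\Delta_n\le p_n/2$, then $\bV$ is nonsingular. The condition $M\le a_n$ says that $\bxi$ lies in a convex set of Gaussian probability $p_n$, so $\pr(M\le a_n)\ge p_n-\Delta_n\ge p_n/2$. Therefore
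\[
\pa(E)\le 2\pr(E)/p_n\le 8\sqrt{n_z}\,\pr(E)\cdot\Delta_n/p_n.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}

\begin{proof}
Split $\bxi^*$ into blocks $\bxi^*_\bq$ and $\bxi^*_\bx$, and put $U^*=\bm b^\top\bxi^*_\bq$ and $\bm D=\bV_{\bx\bx}^{-1/2}\bxi^*_\bx\sim\cN(\bm0,\bm I_{K_n})$. The vector $\bm\beta=\cov(\bm D,U^*)=\bV_{\bx\bx}^{-1/2}\bV_{\bx\bq}\bm b$ has length $\sqrt v\,R$. The residual $U^*-\bm\beta^\top\bm D$ is $\cN(0,v(1-R^2))$ and is independent of $\bm D$. By rotation invariance, $U^*$ given $\|\bm D\|^2\le a_n$ therefore has the law of $\theta$.

Let
\[
x=\pr(U\in I,\ M\le a_n),\qquad y=\pr(M\le a_n),\qquad x^*=\pr(U^*\in I,\ \|\bm D\|^2\le a_n).
\]
These events correspond to convex sets, so $|x-x^*|\le\Delta_n$ and $|y-p_n|\le\Delta_n$. Since $x\le y$,
\[
\Big|\frac xy-\frac{x^*}{p_n}\Big|\le\frac xy\cdot\frac{|p_n-y|}{p_n}+\frac{|x-x^*|}{p_n}\le\frac{2\Delta_n}{p_n},
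\]
which is \eqref{eq:linear}. By symmetry, $\E L_{K_n,a_n}^2=K_n^{-1}\E(\|\bm D\|^2\mid\|\bm D\|^2\le a_n)\le1$, so $\E\theta^2\le v$. Chebyshev's inequality and \eqref{eq:linear} with $I=[-B,B]$ give \eqref{eq:tight}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:remainder}}

\begin{proof}
By \eqref{eq:hyper} and Assumption~\ref{as:smooth},
\[
\E W_z(t)=\frac{\sqrt n}{f_z}\{F_z(q_z+t/\sqrt n)-\alpha\}-t\to0 .
\]
Up to an additive constant, $W_z(t)$ equals $\sqrt n\{\hat F_z(q_z+t/\sqrt n)-\hat F_z(q_z)\}/f_z$. The difference in braces is, up to a fixed sign, a sample fraction. By Assumption~\ref{as:smooth}, the corresponding population fraction is $\pi=|F_z(q_z+t/\sqrt n)-F_z(q_z)|\le C(1+|t|)/\sqrt n$. Thus \eqref{eq:hyper} gives
\[
\var\{W_z(t)/\sigma_z\}\le\pi/f_z^2=O(\sigma_z/\sqrt n)=O(n_z^{-1/2}).
\]
As $\sigma_z\ge1$, Chebyshev's inequality yields $\pr(|W_z(t)|\ge\eta\sigma_z)=O(n_z^{-1/2})$ for fixed $\eta$. By Lemma~\ref{lem:atom}, the probability of this event under ReM is $O(\Delta_n/p_n)=o(1)$.
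\end{proof}

\subsection{Proof of Theorem~\ref{thm:bahadur}}

\begin{proof}
Fix $\eta,B>0$, and let $\mathcal T$ be the finite set of integer multiples of $\eta$ in $[-B-2\eta,B+2\eta]$. Since $\sigma_z$ is bounded, Lemma~\ref{lem:remainder} shows that $\max_{t\in\mathcal T}|W_z(t)|<\eta$ with $\pa$-probability tending to one. Suppose that this event occurs and that $|U_z|\le B$. Choose $t_-,t_+\in\mathcal T$ with
\[
U_z-2\eta\le t_-\le U_z-\eta,\qquad U_z+\eta\le t_+\le U_z+2\eta .
\]
Then $t_-+W_z(t_-)<U_z<t_++W_z(t_+)$. By \eqref{eq:switch}, $t_-<T_z\le t_+$, and so $|T_z-U_z|\le2\eta$. Hence, by \eqref{eq:tight},
\[
\pa(|T_z-U_z|>2\eta)\le\pa(|U_z|>B)+o(1)\le\var(U_z)/B^2+o(1).
\]
By \eqref{eq:hyper}, $\var(U_z)\le1/(4r_zf_z^2)\le C$. Let $n\to\infty$ and then $B\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:QTE}}

\begin{proof}
Put $T=T_1-T_0=\sqrt n(\hat\tau_\alpha-\tau_\alpha)$ and $U=U_1-U_0=-\sqrt n\,\bm d^\top\bxi_\bq$. Lemma~\ref{lem:linear} applies to $U$ with $v=n\tilde V_{\bq\bq}$ and $R=\tilde R_\bq$, and gives
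\begin{equation}\label{eq:U}
\sup_{t\in\R}|\pa(U\le t)-G_n(t)|\to0 .
\end{equation}
The law $G_n$ is a convolution with $\cN(0,v(1-\tilde R_\bq^2))$. By Assumption~\ref{as:nondeg}, it therefore has a density bounded by $C/\sqrt v$, and $v$ is bounded away from zero.

\medskip\noindent
\textbf{Part 1. Proportions bounded away from zero.} For every $\eta>0$, Theorem~\ref{thm:bahadur} gives $\pa(|T-U|>\eta)\to0$. By \eqref{eq:U}, uniformly in $t\in\R$,
\[
G_n(t-\eta)-o(1)\le\pa(T\le t)\le G_n(t+\eta)+o(1).
\]
Both bounds are within $C\eta+o(1)$ of $G_n(t)$. Since $\eta$ is arbitrary, the theorem follows when $\liminf_n r_1r_0>0$.

\medskip\noindent
\textbf{Part 2. A vanishing proportion.} By passing to subsequences, it remains to treat $r_1\to0$ and $r_0\to0$. Suppose first that $r_1\to0$, so that $\sigma=\sigma_1\to\infty$. Assumption~\ref{as:smooth} at $t=0$ gives $F_z(q_z)\to\alpha$, so $\var(U_z)\asymp r_{1-z}/r_z$ by \eqref{eq:hyper}. Thus $\var(U_0)\to0$ and $v\asymp\sigma^2$. By \eqref{eq:tight} and Theorem~\ref{thm:bahadur}, both $U_0$ and $T_0$ tend to zero in $\pa$-probability.

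By Lemma~\ref{lem:linear}, $G_n$ puts mass at most $C/B^2$ outside $[-B\sigma,B\sigma]$. Since distribution functions are monotone, restricting the supremum in the theorem to $|t|\le\min(n^\gamma,B\sigma)$ lowers it by at most $C/B^2$. It therefore suffices to fix $B$ and consider an arbitrary sequence $t=t_n$ in this range.

Fix $\eta>0$. By Lemma~\ref{lem:remainder}, with $\pa$-probability tending to one we have $|W_1(t\pm1)|<\eta\sigma$, as well as $|T_0|<1$ and $|U_0|<1$. On this event, \eqref{eq:switch} gives
\begin{gather*}
U\le t-2-\eta\sigma\ \Longrightarrow\ T_1\le t-1\ \Longrightarrow\ T<t,\\
T\le t\ \Longrightarrow\ T_1\le t+1\ \Longrightarrow\ U\le t+2+\eta\sigma .
\end{gather*}
By \eqref{eq:U} and the density bound $C/\sigma$, both $\pa(T<t)$ and $\pa(T\le t)$ are within $C\eta+o(1)$ of $G_n(t)$. Hence both equal $G_n(t)+o(1)$.

If instead $r_0\to0$, exchange the two group labels. This preserves $M$, $G_n$ and the assumptions, and replaces $T$ by $-T$. Since $G_n$ is continuous and symmetric, uniformly in $|t|\le n^\gamma$,
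\[
\pa(T\le t)=1-\pa(-T<-t)=1-G_n(-t)+o(1)=G_n(t)+o(1).\qedhere
\]
\end{proof}

\end{document}
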